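\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{{}^{C}D^{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Critical Size of Nonlocal Conditions for Dissipative Sobolev Type Fractional Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the coupling $c>0$ in a nonlocal condition
$u(0)+c\int u\,d\mu=v$ can become before some Sobolev type Caputo equation of order
$0<\alpha<1$, with a dissipative Lipschitz right-hand side in a Hilbert space,
ceases to be uniquely solvable. For a nonzero finite signed measure $\mu$ on $(0,1]$,
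we prove that the usual contraction bound $1/\Vert\mu\Vert$ is optimal if and only if
the positive part of $\mu$ is concentrated on a set of zero capacity for the kernel
$|t-s|^{\alpha-1}$. For the condition $u(0)+cI^{1-\alpha}u(1)=v$ with
$\frac12<\alpha<1$, the critical coupling is finite, and its logarithm is asymptotic to
$2\pi\sqrt{\ln 2/(2\alpha-1)}$ as $\alpha\downarrow\frac12$. The counterexamples
can be chosen to be smooth, strongly convex gradient flows in $\R^{3}$.
An application to multi-integral controls and a pseudo-parabolic example are included.
\end{abstract}


\section{Introduction}

Evolution equations with a fractional time derivative describe media that remember their past
\cite{KST,GKMR}. They are of Sobolev type when the derivative acts on $Lu$, for an operator $L$
such as $1-\partial_x^2$; see \cite{FWZ,LLX}. In many models the initial state is not known
directly, but only through a relation with later states. Such nonlocal conditions have been
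studied extensively since the work of Byszewski \cite{Bys} and Deng \cite{Deng}.

For nonlinear equations and arbitrary data, the standard hypothesis is that the nonlocal
term is small, or at most nonexpansive. We refer to \cite{PV} for accretive operators and to
\cite{LLX,ZJ} for fractional equations. Large nonlocal terms have been treated by spectral methods,
for linear self-adjoint problems by Dokuchaev \cite{Dok} and by Ashurov and Fayziev \cite{AF},
and for nonlinear parabolic problems with small data by Schmitz and Walker \cite{SW}
and by Matioc and Walker \cite{MW}. On the negative side, Cong and Tuan \cite{CT} showed that
different trajectories of a planar Caputo system may meet.

Debbouche and Torres \cite{DT} introduced a nonlocal condition built from a Riemann--Liouville
operator of order $1-\alpha$. Their abstract results, stated for $\frac12<\alpha<1$, use a
Volterra formulation in which the initial state depends on $t$. Their example, however, has
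fixed observation times. It involves the values $u(t_\eta)$ and the integrals
$I^{1-\alpha}u(t_\eta)$, with positive coefficients of unrestricted size. This suggests a question
that we have not seen in the literature: for a dissipative fractional equation, how large may
such coefficients really be? To make it precise, we consider
\begin{equation}
\label{eq:1}
\D_t[Lu(t)]=Eu(t)+f(t,u(t)),\qquad t\in J=[0,1],
\end{equation}
subject to
\begin{equation}
\label{eq:2}
u(0)+c\int_{(0,1]}u(t)\,d\mu(t)=v.
\end{equation}
Here $0<\alpha<1$, $c\geq0$, the state lies in a Hilbert space, $E+f(t,\cdot)$ is dissipative
and Lipschitz, and $\mu=\mu_+-\mu_-$ is a nonzero finite signed Borel measure on $(0,1]$
with total variation $\Vert\mu\Vert$. The \emph{critical coupling} $c_\alpha(\mu)$ is the value
up to which all such problems are uniquely solvable, whatever their Lipschitz constant.
The contraction principle gives $c_\alpha(\mu)\geq1/\Vert\mu\Vert$.

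We show that equality is decided by potential theory. It holds exactly when $\mu_+$ is
concentrated on a set of zero capacity for the kernel $|t-s|^{\alpha-1}$. The reason is that,
to defeat a coupling just above $1/\Vert\mu\Vert$, the difference of two solutions must reverse
its direction where $\mu_+$ lives while losing almost none of its length. Memory charges a price
for turning, and this price is negligible only on sets of zero capacity. Consequently, the two kinds
of terms in \cite{DT} behave very differently. For point values, the contraction bound is optimal
at every order. For $I^{1-\alpha}u(1)$ it is never optimal, and the critical coupling is
\begin{equation}
\label{eq:law}
\exp\left(\frac{2\pi\sqrt{\ln2}+o(1)}{\sqrt{2\alpha-1}}\right)
\qquad\text{as }\alpha\downarrow\tfrac12,
\end{equation}
whereas the contraction bound is $\Gamma(2-\alpha)<1$.

Several of our tools have known antecedents. The basic energy inequality is that of \cite{Ali,VZ}.
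The change of variables behind \eqref{eq:law} combines Lamperti's logarithmic substitution \cite{Lam}
with a ground state substitution, as in fractional Hardy inequalities \cite{FLS}. A closely related
kernel was used by Quan, Tang and Yang \cite{QTY} to prove the decay of averaged energies.
Laws of the form \eqref{eq:law} are known in physics for inverse square potentials near their critical
strength \cite{KLSS}.

Section~\ref{sec:2} contains the setting and reduces the problem to a question about curves.
In Section~\ref{sec:3} we prove the capacity criterion (Theorem~\ref{thm:1}) and the law
\eqref{eq:law} (Theorem~\ref{thm:2}). In Section~\ref{sec:4} we obtain optimal multi-integral controls
for all subcritical couplings, under compactness and convexity assumptions (Theorem~\ref{thm:3}).
Section~\ref{sec:5} returns to the example of \cite{DT}.


\section{Preliminaries}
\label{sec:2}

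Throughout, $X$ is a real separable Hilbert space and $0<\alpha<1$.

\begin{definition}
Let $I^{\alpha}\xi(t)=\frac{1}{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\xi(s)\,ds$.
A \emph{path} is a function $w=w(0)+I^\alpha\xi$ with $\xi\in L^\infty(J,X)$.
Its Caputo derivative is $\D w=\xi$. The path is \emph{dissipative} if
$\langle w,\D w\rangle\leq0$ a.e.\ on $J$.
\end{definition}

Paths are extended by $w(0)$ to $t<0$. Put
$$
K_\alpha(r)=\frac{\alpha\, r^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad
\mathcal C[w](t)=\int_0^\infty K_\alpha(r)\,|w(t)-w(t-r)|^2\,dr.
$$

\begin{remark}
\label{rem:1}
We use the following standard facts \cite{KST,GKMR}.
\begin{itemize}
\item[(i)] If a path is absolutely continuous on $J$ and smooth on $(0,1]$, then
\begin{equation}
\label{eq:mar}
\D w(t)=\int_0^\infty K_\alpha(r)\,[w(t)-w(t-r)]\,dr,\qquad t>0.
\end{equation}
\item[(ii)] Every path $w$ is the uniform limit of smooth paths $w(0)+I^\alpha\xi_n$, where the
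$\xi_n\in C_c^\infty((0,1),X)$ are uniformly bounded and converge a.e.\ to $\D w$.
\item[(iii)] The Mittag-Leffler function $x\mapsto E_\alpha(-x)$ is positive and has negative derivative
on $[0,\infty)$, and $xE_\alpha(-x)\to1/\Gamma(1-\alpha)$ as $x\to\infty$. For $\beta>0$, the function
$\omega_\beta(t)=E_\alpha(-\beta t^\alpha)$ satisfies $\omega_\beta(0)=1$ and
$\D\omega_\beta=-\beta\omega_\beta$.
\end{itemize}
\end{remark}

\begin{lemma}[Cf.\ \cite{Ali,VZ}]
\label{lem:energy}
Every path satisfies
$$
|w(t)|^2+I^\alpha\mathcal C[w](t)\leq|w(0)|^2+2I^\alpha\langle w,\D w\rangle(t),\qquad t\in J.
$$
In particular, $|w(t)|\leq|w(0)|$ if $w$ is dissipative.
\end{lemma}

\begin{proof}
For smooth $w$, formula \eqref{eq:mar} gives $2\langle w,\D w\rangle=\D|w|^2+\mathcal C[w]$.
Apply $I^\alpha$, and then use Remark~\ref{rem:1}(ii) and Fatou's lemma.
\end{proof}

Our hypotheses on \eqref{eq:1} are as follows.
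\begin{itemize}
\item[($H_1$)] $L,E:X\to X^*$ are bounded and linear, and $L$ is symmetric and coercive.
We use $\langle u,u'\rangle=(Lu)(u')$ as the inner product of $X$.
\item[($H_2$)] $f:J\times X\to X^*$ is measurable in $t$ and Lipschitz in $u$, uniformly in $t$,
and $f(\cdot,0)$ is bounded.
\item[($H_3$)] The map $N(t,u)=L^{-1}[Eu+f(t,u)]$ satisfies
$\langle N(t,u)-N(t,u'),u-u'\rangle\leq0$.
\end{itemize}
A \emph{mild solution} of \eqref{eq:1} is a function $u\in C(J,X)$ such that
$u=u(0)+I^\alpha N(\cdot,u)$. By Picard iteration, there is exactly one for each value of $u(0)$.
The difference of two mild solutions is a dissipative path. Hence the map
$\Lambda:u(0)\mapsto\int u\,d\mu$ is Lipschitz with constant $\Vert\mu\Vert$,
and \eqref{eq:2} reads $(\mathrm{Id}+c\Lambda)u(0)=v$.

\begin{definition}
The \emph{critical coupling} $c_\alpha(\mu)$ is the supremum of all $c_0\geq0$ with the following
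property: problem \eqref{eq:1}--\eqref{eq:2} has exactly one mild solution for every $c\in[0,c_0]$,
every $X,L,E,f$ satisfying ($H_1$)--($H_3$), and every $v\in X$.
\end{definition}

\begin{lemma}
\label{lem:cont}
Let $c_0,\delta>0$. Suppose that $|w(0)+c\int w\,d\mu|\geq\delta|w(0)|$ for all $c\in[0,c_0]$ and all
dissipative paths, in every $X$. Then $c_\alpha(\mu)\geq c_0$. In particular,
$c_\alpha(\mu)\geq1/\Vert\mu\Vert$.
\end{lemma}

\begin{proof}
Each map $\mathrm{Id}+c\Lambda$, $c\leq c_0$, is injective, and its inverse is $\delta^{-1}$-Lipschitz
on its range. If it is onto, then the contraction principle shows that $\mathrm{Id}+c'\Lambda$
is onto whenever $|c'-c|\,\Vert\mu\Vert<\delta$. Starting from $c=0$, we cover $[0,c_0]$ in finitely
many steps. For the last assertion, take $c_0<1/\Vert\mu\Vert$ and $\delta=1-c_0\Vert\mu\Vert$.
\end{proof}

Upper bounds will come from planar curves. We identify $\R^2$ with $\mathbb C$ and write $\e=(1,0)$.

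\begin{definition}
A path $w:J\to\R^2$ is \emph{strict} if $w(0)=\e$, both $w$ and $\D w$ are $C^\infty$ functions of
$t^\alpha\in[0,1]$, and $\langle w,\D w\rangle<0$ on all of $J$. A coupling $c>0$ is \emph{resonant}
if some strict path satisfies $\int w\,d\mu=-\e/c$.
\end{definition}

All the strict paths that we construct are sums of $(\lambda+(1-\lambda)\omega_\beta)\e$, with
$0\leq\lambda<1$, and of a smooth function vanishing near $t=0$. The smoothness requirement is then
automatic.

\begin{lemma}
\label{lem:real}
If $c$ is resonant, then $c_\alpha(\mu)\leq c$. More precisely, with $L=\mathrm{Id}$, $E=0$ and a suitable
$v$, problem \eqref{eq:1}--\eqref{eq:2} has two different solutions
\begin{itemize}
\item[(a)] for some $f(t,u)=-S(t)u$ in $\R^2$, with $S$ continuous, symmetric and positive definite;
\item[(b)] for some $f(u)=-\nabla\Phi(u)$ in $\R^3$, where $\Phi$ is smooth and its Hessian lies between
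two positive multiples of the identity.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ be the strict path, let $\xi=\D w$, and set
$$
S=\frac{\xi\xi^T}{-\langle\xi,w\rangle}+\left(\mathrm{Id}-\frac{ww^T}{|w|^2}\right).
$$
Both terms are positive semidefinite. The kernel of the second is $\R w$, on which the first is
positive. So $S$ is positive definite, and $Sw=-\xi$. Thus $0$ and $w$ are solutions for $v=0$, which proves (a).

For (b), we add a coordinate that serves as a clock. By Remark~\ref{rem:1}(iii), $t^\alpha$ is a smooth
function of $\omega_1(t)$. We can therefore write
$$
S(t)=\tilde S(\omega_1(t)),\qquad
\tfrac12\langle\tilde S'(\omega_1(t))w(t),w(t)\rangle=j'(\omega_1(t)),
$$
where $j\in C_c^\infty(\R)$, and $\tilde S$ is smooth, symmetric, positive definite and equal to
$\mathrm{Id}$ outside a compact interval. Take $\zeta\in C_c^\infty(\R^2)$ with $\zeta(y)=1$ for $|y|\leq2$.
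Take a smooth convex $h$ with bounded Hessian such that $h(y)=0$ for $|y|\leq1$ and
$\nabla^2h(y)\geq\mathrm{Id}$ for $|y|\geq2$. For large $R$, the function
$$
\Psi(s,y)=\tfrac12\zeta(y)\langle\tilde S(s)y,y\rangle+Rh(y)
$$
has bounded second derivatives and satisfies $\nabla_y^2\Psi\geq d\,\mathrm{Id}$ for some $d>0$. Put
$$
\Phi(s,y)=\tfrac12s^2+\delta^2\left[\Psi(s,y/\delta)-j(s)\right].
$$
Then $\Phi_{ss}=1+O(\delta^2)$, $\nabla_y\Phi_s=O(\delta)$ and $\nabla_y^2\Phi\geq d\,\mathrm{Id}$.
So $\Phi$ has the stated properties for small $\delta>0$. Since $|w|\leq1$, we have
$\nabla\Phi(\omega_1,\pm\delta w)=(\omega_1,\pm\delta Sw)$. Hence both functions $(\omega_1,\pm\delta w)$
solve \eqref{eq:1}--\eqref{eq:2} with $v=(1+c\int\omega_1\,d\mu,\,0)$.
\end{proof}

\begin{definition}
The \emph{energy} of a finite positive measure $\nu$ on $J$ is
$\mathcal I(\nu)=\iint|t-s|^{\alpha-1}d\nu(s)\,d\nu(t)$. A Borel set $\Sigma\subset J$ is
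\emph{$\alpha$-polar}, or of zero capacity, if $\nu(\Sigma)=0$ whenever $\mathcal I(\nu)<\infty$.
\end{definition}

\begin{remark}
By \cite[Lemma~12.12]{Mat}, $\mathcal I(\nu)$ is a constant multiple of
$\int|\hat\nu(\tau)|^2|\tau|^{-\alpha}d\tau$. Plancherel's theorem and the Cauchy--Schwarz inequality,
applied to mollifications of $g$, therefore give
\begin{equation}
\label{eq:dual}
\left|\int g\,d\nu\right|^2\leq C\,\mathcal I(\nu)
\iint_{\R^2}\frac{|g(t)-g(s)|^2}{|t-s|^{1+\alpha}}\,ds\,dt,\qquad g\in C_c(\R).
\end{equation}
\end{remark}


\section{Main results}
\label{sec:3}

We first determine all the measures for which the contraction bound is optimal.

\begin{theorem}
\label{thm:1}
Let $0<\alpha<1$ and let $\mu$ be a nonzero finite signed Borel measure on $(0,1]$.
\begin{itemize}
\item[(a)] If $\mu_+$ is concentrated on an $\alpha$-polar set, then $c_\alpha(\mu)=1/\Vert\mu\Vert$,
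and every $c>1/\Vert\mu\Vert$ is resonant.
\item[(b)] Otherwise, $c_\alpha(\mu)>1/\Vert\mu\Vert$.
\end{itemize}
\end{theorem}

The next lemma supplies the angle of a curve that turns around on a polar set.
Its cost has to be small uniformly in time, and not only on average.

\begin{lemma}
\label{lem:angle}
Let $\Sigma\subset(0,1]$ be compact and $\alpha$-polar, let $\mathcal O$ be open with
$\Sigma\subset\mathcal O\subset(0,2)$, and let $\eta>0$. There is a real function
$\theta\in C_c^\infty(\mathcal O)$ such that $\theta=1$ on $\Sigma$ and
$I^\alpha\mathcal C[\theta]\leq\eta$ on $J$.
\end{lemma}

\begin{proof}
We may assume that $\Sigma\neq\emptyset$.

\emph{Step 1.} For each $\delta>0$ there is a nonnegative $g\in C_c^\infty(0,1)$ with $\int g\leq\delta$
and $I^\alpha g>1$ on $\Sigma$. Suppose not. Then, in $C(\Sigma)$, the convex set of all $I^\alpha g$ with
$0\leq g\in C_c^\infty(0,1)$ and $\int g\leq\delta$ misses the open convex set $\{\phi:\phi>1\}$.
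By the Hahn--Banach theorem, a nonzero measure $\nu$ on $\Sigma$ separates them. It is positive,
because the second set is stable under addition of nonnegative functions. Normalize $\nu(\Sigma)=1$.
Then $\int I^\alpha g\,d\nu\leq1$ for all these $g$, and so
$$
p(s):=\int_{(s,1]}(t-s)^{\alpha-1}d\nu(t)\leq\frac{\Gamma(\alpha)}{\delta}
$$
for a.e.\ $s\in(0,1)$. As $p$ is lower semicontinuous and $p(1)=0$, the bound holds on all of $(0,1]$.
It excludes atoms of $\nu$. Hence $\mathcal I(\nu)=2\int p\,d\nu<\infty$, which contradicts polarity.

\emph{Step 2.} For $g$ as in Step 1, put $V=1-\exp(-I^\alpha g)$. Then $0\leq V\leq1$, $V>\frac12$ on
$\Sigma$, and $\Vert V\Vert_{L^1(0,2)}\leq C\delta$. Concavity and \eqref{eq:mar} give
$\D V\geq g\exp(-I^\alpha g)\geq0$. By Lemma~\ref{lem:energy},
$$
I^\alpha\mathcal C[V]\leq2I^\alpha(V\,\D V)\leq2V\leq2.
$$
Fix a smooth $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on $[\frac12,1]$. Fix also
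$\zeta\in C_c^\infty(\mathcal O)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $\Sigma$. The function
$U_\delta=\zeta\phi(V)\in C_c^\infty(\mathcal O)$ takes values in $[0,1]$, equals $1$ on $\Sigma$, and tends to $0$
in $L^1(\R)$ as $\delta\to0$. Since
$\mathcal C[U_\delta]\leq2\Vert\phi'\Vert_\infty^2\mathcal C[V]+2\mathcal C[\zeta]$, we have
$I^\alpha\mathcal C[U_\delta]\leq C_0$ on $J$, with $C_0$ independent of $\delta$.

\emph{Step 3.} For a fixed $W\in C_c^\infty(\mathcal O)$,
$$
\bigl|\mathcal C[W+U_\delta]-\mathcal C[W]-\mathcal C[U_\delta]\bigr|(t)
\leq C_W\int_0^\infty K_\alpha(r)\min(r,1)\,[U_\delta(t)+U_\delta(t-r)]\,dr.
$$
The right-hand side is bounded uniformly in $\delta$ and tends to $0$ in $L^1(J)$. It therefore tends to $0$
in $L^{2/\alpha}(J)$, and its image under $I^\alpha$ tends to $0$ uniformly. Thus we can choose
$\delta_1,\delta_2,\ldots$ successively so that
$$
I^\alpha\mathcal C[U_{\delta_1}+\cdots+U_{\delta_n}]\leq n(C_0+1)\quad\text{on }J.
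$$
Take $\theta=(U_{\delta_1}+\cdots+U_{\delta_n})/n$ with $n\geq(C_0+1)/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Normalize $\Vert\mu\Vert=1$ and put $m_\pm=\Vert\mu_\pm\Vert$.

(a) Let $c>1$, $\kappa=1/c$ and $0<\eta<\kappa/16$. By the Hahn decomposition and regularity, there are a
compact polar set $\Sigma\subset(0,1]$ and an open set $\mathcal O$, $\Sigma\subset\mathcal O\subset(0,2)$, with
$\mu_+(\Sigma)\geq m_+-\eta$ and $\mu_-(\mathcal O)\leq\eta$. Take $\theta$ from Lemma~\ref{lem:angle}, and take
$\beta$ so large that $\int\omega_\beta\,d|\mu|\leq\eta$. For
$(\lambda,s)\in[\frac\kappa2,\frac{1+\kappa}2]\times[2,4]$, define
$$
\rho=\lambda+(1-\lambda)\omega_\beta-8I^\alpha\mathcal C[\theta],\qquad w=\rho\,e^{is\theta}.
$$
Then $0<\rho\leq1$ and $w(0)=\e$. By \eqref{eq:mar} and the inequality $1-\cos(sx)\leq8x^2$,
\begin{align*}
\langle w,\D w\rangle
&=\rho\,\D\rho+\rho\int_0^\infty K_\alpha(r)\rho(t-r)
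\bigl[1-\cos\bigl(s\theta(t)-s\theta(t-r)\bigr)\bigr]dr\\
&\leq\rho\,\bigl(\D\rho+8\,\mathcal C[\theta]\bigr)=-(1-\lambda)\beta\rho\,\omega_\beta<0.
\end{align*}
So $w$ is strict. Moreover, $\int w\,d\mu$ is continuous in $(\lambda,s)$, and
$$
\left|\int w\,d\mu-\lambda(m_+e^{is}-m_-)\right|\leq13\eta.
$$
If $m_+>0$, the map $(\lambda,s)\mapsto\lambda(m_+e^{is}-m_-)$ is a local diffeomorphism at
$(\kappa,\pi)$, where its value is $-\kappa$. For small $\eta$, Brouwer's fixed point theorem then gives
$(\lambda,s)$ with $\int w\,d\mu=-\kappa\e$. If $m_+=0$, take $\theta=0$ and use the intermediate value
theorem in $\lambda$. Hence $c$ is resonant, and Lemmas~\ref{lem:cont} and \ref{lem:real} give
$c_\alpha(\mu)=1$.

(b) Suppose first that, for some $\delta\in(0,1)$, all dissipative paths satisfy
$$
\Bigl\langle w(0),\int w\,d\mu\Bigr\rangle\geq-(1-\delta)|w(0)|^2.
$$
Then Lemma~\ref{lem:cont} gives $c_\alpha(\mu)\geq1/(1-\delta)>1$. It remains to show that, if there is no
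such $\delta$, then $\mu_+$ is concentrated on a polar set.

In that case there are dissipative paths $w_n$ with $|w_n(0)|=1$ such that the functions
$x_n=\langle w_n(0),w_n\rangle$ satisfy $\int x_n\,d\mu\to-1$. Since $|x_n|\leq1$, we have
$\int(1+x_n)\,d\mu_+\to0$. After passing to a subsequence, $\mu_+$ is concentrated on the Borel set
$$
\Sigma=\{t\in(0,1]:x_n(t)\to-1\}.
$$
Let $T\in\Sigma$. By Lemma~\ref{lem:energy},
$$
\frac1{\Gamma(\alpha)}\int_0^T\mathcal C[x_n]\,dt\leq I^\alpha\mathcal C[w_n](T)\leq1-x_n(T)^2\to0.
$$
Let $g_n\in C_c(\R)$ be equal to $1-x_n$ on $(-\infty,T]$ and even about $T$. Its double integral in
\eqref{eq:dual} is at most four times the same integral over $(-\infty,T]^2$, which is a constant
multiple of $\int_0^T\mathcal C[x_n]\,dt$. So $\int g_n\,d\nu\to0$ whenever $\mathcal I(\nu)<\infty$.
But $g_n\geq0$, and $g_n\to2$ on $\Sigma\cap(0,T]$. Fatou's lemma gives $\nu(\Sigma\cap(0,T])=0$.
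Countably many of these sets cover $\Sigma$, so $\Sigma$ is polar.
\end{proof}

\begin{corollary}
Let $0<\alpha<1$.
\begin{itemize}
\item[(i)] For a multi-point condition $\mu=\sum c_\eta\delta_{t_\eta}$, with distinct $t_\eta\in(0,1]$,
one has $c_\alpha(\mu)=1/\sum|c_\eta|$.
\item[(ii)] If $\mu_+$ has a nonzero absolutely continuous part, then $c_\alpha(\mu)>1/\Vert\mu\Vert$.
\item[(iii)] For the middle-thirds Cantor probability measure, $c_\alpha(\mu)=1$ if and only if
$\alpha\leq1-\ln2/\ln3$.
\end{itemize}
\end{corollary}

\begin{proof}
Finite sets are polar. Polar sets are Lebesgue null, because Lebesgue measure on $J$ has finite energy.
This gives (i) and (ii). For (iii), let $d=\ln2/\ln3$. Sets of finite $(1-\alpha)$-dimensional Hausdorff
measure are polar \cite[Theorem~8.7]{Mat}, which covers the case $1-\alpha\geq d$. If $1-\alpha<d$, then
$\mathcal I(\mu)<\infty$, since intervals of length $r$ have measure at most $Cr^d$.
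\end{proof}

We now turn to the Riemann--Liouville condition
\begin{equation}
\label{eq:RL}
u(0)+c\,I^{1-\alpha}u(1)=v,
\end{equation}
for which $d\mu=(1-t)^{-\alpha}dt/\Gamma(1-\alpha)$ and $1/\Vert\mu\Vert=\Gamma(2-\alpha)$.
Denote its critical coupling by $c^*(\alpha)$. Let $\bar c(\alpha)$ be the infimum of all $c_0$ such that
every $c>c_0$ is resonant.

\begin{theorem}
\label{thm:2}
For $\frac12<\alpha<1$, one has $\Gamma(2-\alpha)<c^*(\alpha)\leq\bar c(\alpha)<\infty$. Moreover,
$$
\lim_{\alpha\downarrow1/2}\sqrt{2\alpha-1}\,\ln c^*(\alpha)
=\lim_{\alpha\downarrow1/2}\sqrt{2\alpha-1}\,\ln\bar c(\alpha)
=\lambda_*:=2\pi\sqrt{\ln2}.
$$
\end{theorem}

The proof uses three lemmas and a change of variables. Put $\eps=2\alpha-1$ and
$t=e^\sigma/(1+e^\sigma)$, $\sigma\in\R$. The \emph{transform} of a path $w$ is
$\psi(\sigma)=t^{1-\alpha}w(t)$. Set
$$
G(\sigma)=t^{1-\alpha}(1-t)^\alpha=\frac{e^{(1-\alpha)\sigma}}{1+e^\sigma},\qquad
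\mathcal Tw=w(0)+\Gamma(1-\alpha)\,t^\alpha\,\D w.
$$
For $\alpha\geq\frac12$, we have $\frac12e^{-\alpha|\sigma|}\leq G\leq e^{-(1-\alpha)|\sigma|}$.
Since $dt=t(1-t)\,d\sigma$,
\begin{equation}
\label{eq:z}
z(w):=\int_0^1(1-t)^{-\alpha}w\,dt=\int_\R e^{\eps\sigma}G\psi\,d\sigma.
\end{equation}
With $n(r)=-\frac{d}{dr}(e^r-1)^{-\alpha}$, define
$$
\mathcal A\psi(\sigma)=\int_0^\infty n(r)[\psi(\sigma)-\psi(\sigma-r)]\,dr,\qquad
\mathcal A^*\chi(\sigma)=\int_0^\infty n(r)[\chi(\sigma)-\chi(\sigma+r)]\,dr,
$$
$$
\mathcal R\psi(\sigma)=\int_0^\infty n(r)|\psi(\sigma)-\psi(\sigma-r)|^2\,dr.
$$
Integration by parts gives, with $B$ the beta function,
\begin{equation}
\label{eq:beta}
\int_0^\infty n(r)(e^{sr}-1)\,dr=sB(\alpha-s,1-\alpha),\qquad s<\alpha.
\end{equation}
Recall that $B(\frac12,\frac12)=\pi$. As $\alpha\downarrow\frac12$,
\begin{equation}
\label{eq:m}
\int_0^\infty r^2n(r)\,dr\to m:=2\int_0^\infty\frac{r\,dr}{\sqrt{e^r-1}}
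=4\int_0^\infty\frac{\ln(1+x^2)}{1+x^2}\,dx=4\pi\ln2.
\end{equation}
Thus $\lambda_*^2=\pi m$. Below, $\Vert\cdot\Vert_2$ denotes the $L^2$ norm on $\R$.

\begin{lemma}
\label{lem:weight}
If $w$ is smooth on $J$, then $\mathcal A\psi=G\,\mathcal Tw$. Furthermore, let $\chi>0$ satisfy
$\int\chi\,t^{2-2\alpha}d\sigma<\infty$ and
$|\chi(\sigma+r)-\chi(\sigma)|\leq C\min(r,1)\chi(\sigma)$ for all $\sigma\in\R$ and $r>0$.
Then every dissipative path satisfies
\begin{equation}
\label{eq:Q}
Q_\chi(\psi):=\int_\R\chi\,\mathcal R\psi\,d\sigma+\int_\R|\psi|^2\mathcal A^*\chi\,d\sigma
\leq2\int_\R\chi G\,\langle w(0),\psi\rangle\,d\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be smooth and $\tilde\psi(t)=t^{1-\alpha}w(t)$. Differentiating the identity
$$
\int_0^t(t-s)^{-\alpha}w(s)\,ds=\int_0^1(1-x)^{-\alpha}x^{\alpha-1}\tilde\psi(tx)\,dx,
$$
we obtain
$$
t^{-\alpha}\mathcal Tw(t)=\frac1t\int_0^t\left(\frac{s}{t-s}\right)^{\alpha}\tilde\psi'(s)\,ds.
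$$
If $s$ corresponds to $\sigma-r$, then $e^r-1=(t-s)/(s(1-t))$. Hence
$$
G\,\mathcal Tw=\int_0^\infty(e^r-1)^{-\alpha}\psi'(\sigma-r)\,dr=\mathcal A\psi.
$$
Next, $2\langle\psi,\mathcal A\psi\rangle=\mathcal A|\psi|^2+\mathcal R\psi$, and
$|\psi|+|\psi'|\leq Ct^{1-\alpha}$. The hypotheses on $\chi$ therefore justify Fubini's theorem, which gives
$$
Q_\chi(\psi)=2\int_\R\chi G\,\langle\psi,\mathcal Tw\rangle\,d\sigma.
$$
For an arbitrary path we use Remark~\ref{rem:1}(ii). Fatou's lemma applies to the term with $\mathcal R$.
Dominated convergence applies to the other two, since $|\mathcal A^*\chi|\leq C\chi$ and
$G\leq t^{1-\alpha}$. So the last formula holds with $\leq$. Finally, dissipativity means that
$\langle\psi,\mathcal Tw\rangle\leq\langle\psi,w(0)\rangle$.
\end{proof}

In view of \eqref{eq:z}, one would like to take $\chi=e^{\eps\sigma}$. For $\eps>0$ this weight increases,
and $Q_\chi$ is indefinite. The next lemma keeps it on the longest interval that the nonlocal condition allows.

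\begin{lemma}
\label{lem:lower}
Let $0<\lambda<\lambda_*$ and $\ell=\lambda/\sqrt\eps$. There is $\delta>0$ such that, for all sufficiently
small $\eps>0$, every dissipative path in every $X$ satisfies
$$
\langle w(0),z(w)\rangle+\frac1{18}|z(w)|^2\geq-\frac{2e^{-\ell}}{\delta\eps}\,|w(0)|^2.
$$
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with
\begin{equation}
\label{eq:delta}
\lambda^2(\pi+2\delta)<\pi^2m(1-\delta)^2.
\end{equation}
Put $\gamma=\eps^{3/4}$, so that $\eps\ll\gamma$, $\gamma^2\ll\eps$ and $\gamma\ell\to0$. Define a continuous
weight $\chi$ by $\chi(0)=1$, $(\ln\chi)'=\eps$ for $|\sigma|<\ell$, and $(\ln\chi)'=-\gamma$ for $|\sigma|>\ell$.
For small $\eps$, it satisfies the hypotheses of Lemma~\ref{lem:weight}. Write $z=z(w)$,
$\varphi=\sqrt\chi\,\psi\in L^2(\R,X)$ and $\Omega=\{|\sigma|>\ell+1\}$.

\emph{Step 1: removal of the weight.} We always have $\chi(\sigma+r)\leq e^{\eps r}\chi(\sigma)$ for $r>0$.
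If $\sigma\in\Omega$ and $r\leq1$, then $\chi(\sigma+r)=e^{-\gamma r}\chi(\sigma)$. By \eqref{eq:beta},
$$
\mathcal A^*\chi\geq\bigl(-\eps B(1-\alpha,1-\alpha)+d\gamma\mathbf 1_\Omega\bigr)\chi,
$$
with $d>0$ independent of $\eps$. Also, $\sqrt{\chi(\sigma)}\,[\psi(\sigma)-\psi(\sigma-r)]$ differs from
$\varphi(\sigma)-\varphi(\sigma-r)$ by at most $(e^{\gamma r/2}-1)|\varphi(\sigma-r)|$. We use
$|a+b|^2\geq(1-\delta)|a|^2-\delta^{-1}|b|^2$ and $\int n(r)(e^{\gamma r/2}-1)^2dr=O(\gamma^2)=o(\eps)$.
For small $\eps$, this gives
\begin{equation}
\label{eq:step1}
Q_\chi(\psi)\geq(1-\delta)\int_\R\mathcal R\varphi+d\gamma\int_\Omega|\varphi|^2
-(\pi+\delta)\eps\Vert\varphi\Vert_2^2.
\end{equation}

\emph{Step 2: coercivity.} We claim that, for small $\eps$,
\begin{equation}
\label{eq:coer}
Q_\chi(\psi)+\tfrac19|z|^2\geq\delta\eps\Vert\varphi\Vert_2^2.
\end{equation}
Otherwise, by \eqref{eq:step1}, along a sequence $\eps\to0$ there are paths with $\Vert\varphi\Vert_2=1$ and
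\begin{equation}
\label{eq:contra}
(1-\delta)\int_\R\mathcal R\varphi+d\gamma\int_\Omega|\varphi|^2+\tfrac19|z|^2\leq(\pi+2\delta)\eps.
\end{equation}
The quadratic form $\int\mathcal R\varphi$ has Fourier symbol $2\int n(r)(1-\cos\tau r)\,dr$. By \eqref{eq:m}
and the uniform bound on $\int r^4n(r)\,dr$, there is $\tau_0>0$ such that the symbol is at least
$(1-\delta)m\tau^2$ for $|\tau|\leq\tau_0$ and all small $\eps$. Since $n$ is uniformly bounded below on $(0,1)$,
the symbol is at least a positive constant for $|\tau|>\tau_0$. Let $p\in H^1(\R,X)$ be the part of
$\varphi$ with frequencies in $[-\tau_0,\tau_0]$. Then \eqref{eq:contra} yields
$$
\Vert p'\Vert_2^2\leq\frac{(\pi+2\delta)\eps}{m(1-\delta)^2},\qquad
\Vert\varphi-p\Vert_2^2=O(\eps),\qquad
\int_\Omega|p|^2=O(\eps^{1/4}).
$$
It follows that
$$
|p(\pm(\ell+1))|^2\leq2\Vert p\Vert_{L^2(\Omega)}\Vert p'\Vert_2=O(\eps^{5/8}).
$$
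The nonlocal term makes $p(0)$ small as well. Indeed, $z=\int\varrho\,\varphi$, where
$\varrho=e^{\eps\sigma}G\chi^{-1/2}$ satisfies $0<\varrho\leq e^{-|\sigma|/4}$, and $\int\varrho$ is bounded away
from zero. Hence
$$
|p(0)|\int\varrho\leq|z|+\Vert\varrho\Vert_2\Vert\varphi-p\Vert_2
+\Vert p'\Vert_2\int\varrho\,|\sigma|^{1/2}d\sigma=O(\eps^{1/2}).
$$
On $\Omega^c=[-\ell-1,\ell+1]$, let $p_0$ be the piecewise affine function that agrees with $p$ at $0$ and at
the endpoints. Then $\Vert p_0\Vert^2_{L^2(\Omega^c)}=O(\ell\eps^{5/8})\to0$. On each half of $\Omega^c$,
the function $p-p_0$ vanishes at both ends, and $p_0'$ is the mean of $p'$. Wirtinger's inequality gives
$$
1-o(1)=\Vert p-p_0\Vert_{L^2(\Omega^c)}^2\leq\frac{(\ell+1)^2}{\pi^2}\Vert p'\Vert_2^2
\leq\frac{\lambda^2(\pi+2\delta)}{\pi^2m(1-\delta)^2}+o(1).
$$
This contradicts \eqref{eq:delta} and proves \eqref{eq:coer}.

\emph{Step 3: the error in the weight.} The function $(\chi-e^{\eps\sigma})G\chi^{-1/2}$ vanishes on
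$[-\ell,\ell]$, and its modulus is at most $e^{-(1/2-2\gamma)|\sigma|}$. Since $\gamma\ell\to0$, its $L^2$
norm is at most $2e^{-\ell/2}$ for small $\eps$. By \eqref{eq:z}, \eqref{eq:Q} and \eqref{eq:coer},
$$
\delta\eps\Vert\varphi\Vert_2^2-\tfrac19|z|^2\leq2\langle w(0),z\rangle+4e^{-\ell/2}|w(0)|\,\Vert\varphi\Vert_2.
$$
Young's inequality completes the proof.
\end{proof}

Conversely, a negative direction of the form with weight $e^{\eps\sigma}$ produces resonance,
provided that it has zero weighted mean.

\begin{lemma}
\label{lem:upper}
Let $\frac12<\alpha<1$ and $\ell\geq1$. Suppose that a real function $Y\in C_c^\infty(-\ell,\ell)$ satisfies
$$
\int_\R e^{\eps\sigma}GY\,d\sigma=0,\qquad q:=-\int_\R e^{\eps\sigma}Y\mathcal AY\,d\sigma>0.
$$
Then $\bar c(\alpha)<\infty$. If, in addition, $\alpha\leq\frac23$, $\eps\ell\leq1$,
$\Vert Y\Vert_{C^2}\leq C_1$ and $q\geq1/(C_1\ell)$, then $\bar c(\alpha)\leq C\ell^3e^\ell$, where $C$ depends
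only on $C_1$.
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(-\ell-1,\ell+1)$ with $0\leq\zeta\leq1$, $|\zeta'|\leq2$ and $\zeta=1$ on
$[-\ell,\ell]$. Put
$$
a=\frac{q}{2\int e^{\eps\sigma}\zeta\,d\sigma},\qquad H=Y\mathcal AY+a\zeta,\qquad
\eta=\frac{a}{a+\Vert Y\mathcal AY\Vert_\infty}\in(0,1).
$$
Then $Y\mathcal AY\leq H-\eta|H|$ and $\int e^{\eps\sigma}H\,d\sigma=-q/2$. Let $x,y\in C_c^\infty(0,1)$ have
transforms $H/G$ and $Y$, respectively. By Lemma~\ref{lem:weight} and \eqref{eq:z},
$$
y\,\mathcal Ty\leq x-\eta|x|,\qquad z(x)=-q/2,\qquad z(y)=0.
$$
Let $P=\sup_J|\mathcal Tx|\in(0,\infty)$ and $0<\kappa<\eta q/(2P)$. Define
$$
w=(w_1,w_2)=(\omega_\beta+sx,\ \sqrt s\,y),\qquad s=\frac2q\bigl(\kappa+z(\omega_\beta)\bigr).
$$
Then $w(0)=\e$ and $z(w)=-\kappa\e$. We check that $w$ is strict for large $\beta$.

Choose $t_0>0$ such that $x=y=0$ on $[0,t_0]$. On this interval, $\D w=-\beta w$. As $\beta\to\infty$, we have
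$sP\to2\kappa P/q<\eta$. Also,
$\mathcal T\omega_\beta=1-\Gamma(1-\alpha)\beta t^\alpha\omega_\beta\to0$ uniformly on $[t_0,1]$, by
Remark~\ref{rem:1}(iii). So $|\mathcal Tw_1|\leq\eta$ on $[t_0,1]$ for large $\beta$, and there
\begin{align*}
\Gamma(1-\alpha)t^\alpha\langle w,\D w\rangle
&=w_1(\mathcal Tw_1-1)+sy\,\mathcal Ty\\
&\leq-w_1+\eta|w_1|+s(x-\eta|x|)\leq-(1-\eta)\omega_\beta<0.
\end{align*}
Thus $\Gamma(1-\alpha)/\kappa$ is resonant, and
\begin{equation}
\label{eq:cbar}
\bar c(\alpha)\leq\frac{2\Gamma(1-\alpha)P}{\eta q}.
\end{equation}

Now assume the additional hypotheses. Since $\Vert\mathcal A\psi\Vert_\infty\leq C\Vert\psi'\Vert_\infty$ and
$\mathcal A$ commutes with differentiation, $\Vert Y\mathcal AY\Vert_{C^1}\leq C$. Hence $q\leq C\ell$,
$C^{-1}\ell^{-2}\leq a\leq C$ and $\eta\geq C^{-1}\ell^{-2}$. From $|G'|\leq G$ and
$1/G\leq2e^{\alpha|\sigma|}$, we get $\Vert H/G\Vert_{C^1}\leq Ce^{\alpha\ell}$. The function
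$\mathcal A(H/G)$ vanishes for $\sigma<-\ell-1$ and is bounded by $Ce^{\alpha\ell}$ everywhere. For
$\sigma>\ell+2$, only values $r>\sigma-\ell-1$ contribute to it, so it is bounded by
$Ce^{\alpha\ell}e^{-\alpha(\sigma-\ell)}$. Therefore
$$
P=\sup_\R\frac{|\mathcal A(H/G)|}{G}\leq Ce^{2\alpha\ell}=Ce^{\ell+\eps\ell}\leq Ce^{\ell+1},
$$
and \eqref{eq:cbar} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The inequalities $\Gamma(2-\alpha)<c^*(\alpha)\leq\bar c(\alpha)$ follow from Theorem~\ref{thm:1} and
Lemma~\ref{lem:real}.

\emph{Lower bound.} Fix $0<\lambda<\lambda_*$, and let $\eps$ be so small that Lemma~\ref{lem:lower} applies and
$\alpha\leq\frac23$. Suppose that a dissipative path with $|w(0)|=1$ satisfies $|w(0)+c'z|<\frac12$, where
$z=z(w)$ and $c'=c/\Gamma(1-\alpha)$. Then $c'>0$, $\langle w(0),z\rangle<-1/(2c')$ and $|z|\leq3/(2c')$. Also,
$|z|\leq1/(1-\alpha)\leq3$. Thus
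$$
-\frac{2e^{-\ell}}{\delta\eps}\leq\langle w(0),z\rangle+\frac{|z|^2}{18}<-\frac1{4c'},
$$
which forces $c\geq c'>\delta\eps e^\ell/8$. Lemma~\ref{lem:cont} now gives
$c^*(\alpha)\geq\delta\eps e^\ell/8$. Hence $\liminf\sqrt\eps\,\ln c^*(\alpha)\geq\lambda$.

\emph{Upper bound.} Let $\varphi_1\in C_c^\infty(-1,1)$ be odd and nonzero. Put
$\varphi(\sigma)=\varphi_1(\sigma/\ell)$ and $Y=e^{-\eps\sigma/2}\varphi$. The function
$e^{\eps\sigma/2}G=1/(2\cosh(\sigma/2))$ is even, so $\int e^{\eps\sigma}GY\,d\sigma=0$. Moreover,
\begin{align*}
2q&=2\Vert\varphi\Vert_2^2\int_0^\infty n(r)(e^{\eps r/2}-1)\,dr
-\int_0^\infty n(r)e^{\eps r/2}\Vert\varphi-\varphi(\cdot-r)\Vert_2^2\,dr\\
&\geq\eps\ell\,B(\tfrac12,1-\alpha)\Vert\varphi_1\Vert_2^2
-\frac{\Vert\varphi_1'\Vert_2^2}{\ell}\int_0^\infty r^2e^{\eps r/2}n(r)\,dr.
\end{align*}
For fixed $\alpha\in(\frac12,1)$, this is positive when $\ell$ is large. So $\bar c(\alpha)<\infty$ by
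Lemma~\ref{lem:upper}.

Finally, fix $\lambda>\lambda_*$, so that $\pi\lambda^2/m>\pi^2$. Approximating $\sin\pi x$ in $H_0^1(-1,1)$,
we can choose $\varphi_1$ with $m\Vert\varphi_1'\Vert_2^2<\pi\lambda^2\Vert\varphi_1\Vert_2^2$.
For $\ell=\lambda/\sqrt\eps$, the last estimate gives
$$
\liminf_{\eps\downarrow0}2q\ell\geq\pi\lambda^2\Vert\varphi_1\Vert_2^2-m\Vert\varphi_1'\Vert_2^2>0.
$$
Also, $\eps\ell\to0$ and $\Vert Y\Vert_{C^2}$ stays bounded. Lemma~\ref{lem:upper} yields
$\bar c(\alpha)\leq C\ell^3e^\ell$, and so $\limsup\sqrt\eps\,\ln\bar c(\alpha)\leq\lambda$.
Letting $\lambda\to\lambda_*$ in both bounds completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:2} does not give the value of $c^*(\alpha)$ at an individual order in $(\frac12,1)$.
For $\alpha\leq\frac12$ there is no finite value to compute. Indeed, Lemma~\ref{lem:weight} then applies to the
nonincreasing weights $e^{\eps\sigma}\min(1,e^{-\gamma\sigma})$, for which $Q_\chi\geq0$. Letting
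$\gamma\downarrow0$ gives $\langle w(0),z(w)\rangle\geq0$, so $c^*(\alpha)=\infty$ by Lemma~\ref{lem:cont}.
\end{remark}


\section{Optimal multi-integral controls}
\label{sec:4}

Following \cite{DT}, we add integrated controls to the equation:
\begin{equation}
\label{eq:ctrl}
\D_t[Lu(t)]=Eu(t)+f(t,u(t))+b(t),\qquad
b(t)=\int_0^t\sum_{j=1}^k\mathcal B_j\mathfrak u_j(s)\,ds.
\end{equation}
Let $Z$ be a separable reflexive Banach space. We need two more assumptions.
\begin{itemize}
\item[($H_4$)] The linear operators $\mathcal B_j:Z\to X^*$ are compact. The set $U_{ad}$ consists of all
measurable $\mathfrak u=(\mathfrak u_1,\ldots,\mathfrak u_k)$ with values in a given nonempty, bounded, closed
and convex subset of $Z^k$.
\item[($H_5$)] The function $\mathcal L:J\times X\times Z^k\to[0,\infty]$ is Borel. For each $t$, it is convex
in its last variable, and sequentially lower semicontinuous for the norm topology of $X$ and the weak topology
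of $Z^k$.
\end{itemize}
By Balder's theorem \cite{Bal}, assumption ($H_5$) makes
$\mathcal J(u,\mathfrak u)=\int_0^1\mathcal L(t,u(t),\mathfrak u(t))\,dt$ sequentially lower semicontinuous under
strong $L^1$ convergence of $u$ and weak $L^1$ convergence of $\mathfrak u$.

\begin{lemma}
\label{lem:stab}
Assume ($H_1$)--($H_3$) and $0\leq c<c_\alpha(\mu)$, and fix $v\in X$. Then the solution $u\in C(J,X)$ of
\eqref{eq:ctrl} and \eqref{eq:2} is a Lipschitz function of the forcing term $b\in C(J,X^*)$.
\end{lemma}

\begin{proof}
The term $b$ does not affect ($H_1$)--($H_3$), so the solution exists and is unique. Let $L_N$ be a Lipschitz
constant of $N$. We claim that
\begin{equation}
\label{eq:stab}
|w(0)|\leq C\left|w(0)+c\int w\,d\mu\right|
\end{equation}
for all dissipative paths in $X$ with $|\D w|\leq L_N|w|$. If not, there are such paths $w_n$ with $|w_n(0)|=1$
and $w_n(0)+c\int w_n\,d\mu\to0$. Put $\xi_n=\D w_n$ and
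$$
A_n(t)y=\frac{\langle w_n,y\rangle\xi_n-\langle\xi_n,y\rangle w_n+\langle\xi_n,w_n\rangle y}{|w_n|^2},
$$
with $A_n(t)=0$ where $w_n(t)=0$. For a.e.\ $t$, these operators are dissipative, have norm at most $3L_N$, and
satisfy $A_nw_n=\xi_n$. Their direct sum defines a linear system on $\ell^2(X)$ that satisfies ($H_1$)--($H_3$).
For this system, $\mathrm{Id}+c\Lambda$ is a bounded linear bijection. It therefore has a bounded inverse, which
contradicts the choice of the $w_n$.

Now let $u_1,u_2$ correspond to $b_1,b_2$. Let $\tilde u$ solve the equation with forcing $b_1$ and
$\tilde u(0)=u_2(0)$. Lemma~\ref{lem:energy} gives
$\Vert\tilde u-u_2\Vert_\infty\leq2\Vert b_1-b_2\Vert_\infty/\Gamma(1+\alpha)$. The dissipative path
$w=u_1-\tilde u$ satisfies $w(0)+c\int w\,d\mu=c\int(u_2-\tilde u)\,d\mu$. The result follows from
\eqref{eq:stab} and $\Vert w\Vert_\infty\leq|w(0)|$.
\end{proof}

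\begin{theorem}
\label{thm:3}
Assume ($H_1$)--($H_5$), $v\in X$ and $0\leq c<c_\alpha(\mu)$. Then $\mathcal J$ attains its infimum over the pairs
$(u,\mathfrak u)$, $\mathfrak u\in U_{ad}$, that satisfy \eqref{eq:ctrl} and \eqref{eq:2}.
\end{theorem}

\begin{proof}
A minimizing sequence of controls has a subsequence that converges weakly in $L^2(J,Z^k)$ to an element of
$U_{ad}$. Since the $\mathcal B_j$ are compact, the corresponding terms $b$ converge in $X^*$ at each $t$.
They are equi-Lipschitz, so they converge uniformly. By Lemma~\ref{lem:stab}, the states converge uniformly to
the state of the limit control. Lower semicontinuity of $\mathcal J$ completes the proof.
\end{proof}


\section{An example}
\label{sec:5}

Let $\frac12<\alpha<1$, and consider
\begin{equation}
\label{eq:ex}
\frac{\partial^\alpha}{\partial t^\alpha}\,[u-u_{xx}]
=u_{xx}+f(t,u)+\int_0^t\sum_{j=1}^k\mathfrak u_j(s,x)\,ds,\qquad u(t,0)=u(t,\pi)=0.
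\end{equation}
Take $X=H_0^1(0,\pi)$, $L=1-\partial_x^2$ and $E=\partial_x^2$. This is the sign of $E$ used in the
eigenfunction expansions of \cite{DT}. Let $Z=L^2(0,\pi)$, and let each $\mathcal B_j$ be the compact embedding
of $Z$ into $X^*$.

First let $f(t,u)=\partial_x[g(t,u_x)]$, where $g$ is continuous, and is nondecreasing and uniformly Lipschitz
in its second variable. Then ($H_1$)--($H_3$) hold. With condition \eqref{eq:RL}, the problem has a unique mild
solution for all $v\in X$, all bounded controls and all $0\leq c<c^*(\alpha)$. By Theorem~\ref{thm:3}, the cost
$$
\int_0^1\Bigl(\Vert u(t)\Vert_{L^2}^2+\sum_{j=1}^k\Vert\mathfrak u_j(t)\Vert_{L^2}^2\Bigr)dt
$$
has a minimizer under the constraints $\Vert\mathfrak u_j(t)\Vert_{L^2}\leq1$. This range of $c$ does not depend
on $g$, and it grows according to \eqref{eq:law} as $\alpha\downarrow\frac12$.

In \cite{DT}, the fractional integral is also differentiated twice in space. With one observation time,
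rescaled to $1$, and with zero data, that condition reads
\begin{equation}
\label{eq:exDT}
u(0,x)=c\,\frac{\partial^2}{\partial x^2}\,I^{1-\alpha}u(1,x).
\end{equation}
The effective coupling of the mode $\sin nx$ is now $cn^2$, so no $c>0$ is small enough. To see this, choose
$n$ with $cn^2>\bar c(\alpha)$. Let $w$ and $S$ be the path and the matrix of Lemma~\ref{lem:real}(a) for the
coupling $cn^2$. Identify $\R^2$ isometrically with the span of $\sin nx$ and $\sin(n+1)x$ in $X$, with $\e$
proportional to $\sin nx$. Let $\Pi$ be the orthogonal projection onto this span, and put
$$
f(t,u)=-E\Pi u-LS(t)\Pi u.
$$
This term is linear and of rank at most two, although it is not local in $x$. Since
$N(t,\cdot)=L^{-1}E(\mathrm{Id}-\Pi)-S(t)\Pi$, hypotheses ($H_1$)--($H_3$) hold. The path $w$ solves
\eqref{eq:ex} with zero controls, and
$$
c\,\partial_x^2I^{1-\alpha}w(1)=c\,(-n^2)\Bigl(-\frac{\e}{cn^2}\Bigr)=w(0).
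$$
Hence, for every $\alpha\in(\frac12,1)$ and every $c>0$, there is a dissipative linear equation
\eqref{eq:ex} for which both $0$ and $w\neq0$ are solutions satisfying \eqref{eq:exDT}.


\end{document}
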